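# What the optimized quantum $f$-divergences determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde's optimized quantum $f$-divergence is obtained from Petz's $f$-divergence by optimizing over an auxiliary state. In this paper, I ask how much information the optimization adds. Do its values, for all operator anti-monotone $f$, determine a pair of invertible finite-dimensional states up to interconversion by positive trace-preserving maps? I prove that they do within the class of nondegenerate pairs. This class contains every pair in which one of the two states has simple spectrum, as well as all qubit and qutrit pairs. The Petz $f$-divergences and the sandwiched Rényi relative entropies, even taken together, fail on this class in dimension four. I then show that the restriction cannot be removed. Two pairs in dimension twelve, whose first states have eigenvalues of multiplicity two, share all optimized, Petz, and $\alpha$-$z$ divergences and yet cannot be interconverted. Each of the two examples refutes a conjecture of Galke, van Luijk, and Wilming.

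## I. Introduction

A divergence assigns a number to a pair of states, and data processing says that no channel can increase this number. Two pairs that can be converted into each other therefore have the same divergences. Classically the converse also holds: the $f$-divergences determine the distribution of the likelihood ratio, and hence the pair up to interconversion.

The quantum case is more delicate. The usual divergences do not change when both states are transposed, so the most one can expect of them is to decide interconversion by *positive* trace-preserving maps. Galke, van Luijk, and Wilming [1] posed the problem of finding a family that does so. They ruled out Petz's $f$-divergences [2], which take the same values on a quantum pair as on a suitable classical pair. They conjectured that the sandwiched Rényi relative entropies [3], [4] suffice, and they proved this when the first states are pure.

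Van Luijk and Wilming [5] later described interconversion by positive maps in terms of Jordan algebras. More recently, Roy [6] showed that the extreme additive Rényi divergences at finitely many orders decide interconversion of invertible states by channels, with no spectral assumption. Those divergences are constructed by complex interpolation, and some of them distinguish a pair from its transpose.

Wilde [7], [8] introduced the optimized $f$-divergences in order to treat the Petz and sandwiched families by one method. Gao and Wilde [9] showed that a channel preserving a suitable optimized $f$-divergence can be reversed on the pair. In the question considered here, no channel is given in advance. What suggests the question is that the optimized $f$-divergence, unlike Petz's, is not linear in $f$. As $f$ varies, the optimal auxiliary state rotates, and so it examines the pair in many different bases.

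In this paper, I prove two results about pairs of invertible states in finite dimensions.

1. Two *nondegenerate* pairs (Definition 4) have the same optimized $f$-divergences if and only if they are interconvertible by positive trace-preserving maps (Theorem 5). A pair is nondegenerate, in particular, if either state has simple spectrum.
2. Without nondegeneracy the statement is false, even when all eigenvalues of the first states have multiplicity two (Theorem 10).

Thus the optimized $f$-divergences solve the problem of [1] on a class that contains an open dense set of pairs in each dimension. On the same class, the two families that they were designed to unify do not solve it.

Section II collects the definitions and the consequences of interconversion. Section III proves the first result, and Section IV proves the second. Section V compares the optimized family with the Petz and sandwiched families, and Section VI concludes.

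## II. Optimized quantum $f$-divergence and interconversion

A *pair* $(X,Y)$ consists of two positive definite operators on a finite-dimensional Hilbert space. It is a *pair of states* if both have unit trace. Throughout, $f:(0,\infty)\to\mathbb R$ is operator anti-monotone.

**Definition 1 (Optimized quantum $f$-divergence [7]).** With $|\varphi^X\rangle=(X^{1/2}\otimes I)\sum_i|i\rangle|i\rangle$, set

$$
\widetilde Q_f(X\|Y)=\sup_{\tau>0,\ \operatorname{Tr}\tau\le1}\langle\varphi^X|f(\tau^{-1}\otimes Y^T)|\varphi^X\rangle .
$$

This quantity does not increase under channels [7], [8].

It is convenient to work with $g(y)=f(1/y)$. This function is operator monotone, hence analytic and operator concave, and it is either constant or satisfies $g'>0$ [10]. Write the spectral decomposition $Y=\sum_s sP_s$, and put $X_s=X^{1/2}P_sX^{1/2}$. The quantity being maximized is then

$$
F_g(\tau)=\sum_s\operatorname{Tr}\{X_s\,g(\tau/s)\}. \tag{1}
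$$

It is concave and monotone in $\tau$, so we may require $\operatorname{Tr}\tau=1$. We also use the unconstrained version

$$
S_g(X\|Y)=\sup_{\tau>0}\big[F_g(\tau)-\operatorname{Tr}\tau\big].
$$

**Proposition 2.** The optimized $f$-divergences of a pair determine every $S_g$. Furthermore, $S_g$ is additive over direct sums, is invariant under unitary and antiunitary conjugation, and satisfies $S_g(\kappa X\|\kappa Y)=\kappa S_g(X\|Y)$ for $\kappa>0$.

*Proof.* Rescaling $\tau$ gives $S_g=\sup_{\lambda>0}[\widetilde Q_{f(\cdot/\lambda)}-\lambda]$, as well as the last identity. For a direct sum, concavity allows $\tau$ to be taken block diagonal. The invariance is clear from (1). ∎

Call two pairs of states *positively interconvertible* if each is the image of the other under a positive trace-preserving map. We need two known facts.

- Positively interconvertible pairs are interconvertible by trace-preserving maps of the form $\Phi_1+\Phi_2\circ T$, where $\Phi_1,\Phi_2$ are completely positive and $T$ is the transpose [5, Theorem 5.4].
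- Pairs that are interconvertible by channels have, up to unitaries, the forms $\bigoplus_j(X_j\otimes\omega_j,Y_j\otimes\omega_j)$ and $\bigoplus_j(X_j\otimes\omega'_j,Y_j\otimes\omega'_j)$, where $\omega_j,\omega_j'$ are states. This is [1, Theorem 4], which rests on the Koashi–Imoto theorem [11].

**Lemma 3.** Positively interconvertible pairs of states have the same optimized $f$-divergences. They also have the same values of

$$
\operatorname{Re}\operatorname{Tr}\{\rho^{x_1}\sigma^{y_1}\cdots\rho^{x_k}\sigma^{y_k}\},\qquad \textstyle\sum_i(x_i+y_i)=1, \tag{2}
$$

where the exponents are real.

*Proof.* Define the double of a state to be $\hat\rho=\frac12(\rho\oplus\rho^T)$. If $\Phi=\Phi_1+\Phi_2\circ T$ preserves the trace, then

$$
Z_1\oplus Z_2\mapsto\big(\Phi_1(Z_1)+\Phi_2(Z_2)\big)\oplus\big(T\Phi_2T(Z_1)+T\Phi_1T(Z_2)\big),
$$

preceded by the removal of the off-diagonal blocks, is a channel. It takes the double of $\rho$ to the double of $\Phi(\rho)$. So the doubled pairs are interconvertible by channels, and they have the same $\widetilde Q_f$.

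By symmetry and concavity, the auxiliary state for a doubled pair can be taken to be a double. Hence $\widetilde Q_f(\hat\rho\|\hat\sigma)=\widetilde Q_f(\rho\|\sigma)$, which proves the first claim.

The quantity (2) is the trace of the same word in $\hat\rho$ and $\hat\sigma$. In the decomposition of the second fact, this trace does not depend on the $\omega_j$, because the exponents sum to one. ∎

## III. Completeness for nondegenerate pairs

For real $\beta$, let

$$
A_\beta=X^{1/2}Y^{-\beta}X^{1/2}=\sum_s s^{-\beta}X_s .
$$

These are the operators that appear in the sandwiched Rényi relative entropies.

**Definition 4 (Nondegenerate pair).** A pair is *nondegenerate* if it is a direct sum of pairs for each of which $A_\beta$ has simple spectrum for some real $\beta$.

The following pairs are nondegenerate.

- *Pairs in which $X$ has simple spectrum.* Take $\beta=0$.
- *Pairs in which $Y$ has simple spectrum* $s_1<s_2<\cdots$. For $\beta>0$, the $k$th largest eigenvalue of $A_\beta$ lies between $\lambda_{\min}(X)s_k^{-\beta}$ and $\lambda_{\max}(X)s_k^{-\beta}$. These intervals are disjoint for large $\beta$.
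- *Commuting pairs, and all pairs in dimension at most three.* An irreducible pair in dimension two contains no scalar operator. In dimension three, two operators with repeated eigenvalues have a common eigenvector.

Every pair is a direct sum of irreducible pairs, which are unique up to order and unitary equivalence. Say that two irreducible pairs have the same *type* if they are related by a unitary or antiunitary conjugation and a common positive factor. The *weight* of a type in $(\rho,\sigma)$ is the total trace of $\rho$ on the summands of that type.

**Theorem 5 (Completeness).** For two nondegenerate pairs of invertible states, possibly of different dimensions, the following are equivalent:

- (a) They have the same $\widetilde Q_f$ for every operator anti-monotone $f$.
- (b) They contain the same types with the same weights.
- (c) They are positively interconvertible.

The proof has two steps. We first show that two Hermitian matrices can be recovered from their diagonal entries in a certain family of bases. We then show that the optimized divergences supply these entries, even when several irreducible summands contribute at once.

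### A. Recovering two matrices from their critical bases

Let $A$ and $B$ be Hermitian $n\times n$ matrices, and suppose that $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$. For $c,d\in\mathbb R^n$, consider the function

$$
\sum_a\langle u_a|c_aA+d_aB|u_a\rangle
$$

of an orthonormal basis $\{u_a\}$ modulo phases. Writing matrix entries in that basis, the critical points are the solutions of

$$
(c_a-c_b)A_{ab}+(d_a-d_b)B_{ab}=0\qquad(a\ne b). \tag{3}
$$

Suppose that the $c_a$ are distinct. At $d=0$ the eigenbasis of $A$ solves (3). The linearization there multiplies the $(a,b)$ entry of an infinitesimal rotation by $(c_a-c_b)(\lambda_a-\lambda_b)\neq0$. The eigenbasis therefore continues analytically to a unique *critical basis* for small $d$. Solving order by order shows that its Taylor coefficients in $d$ are rational in $c$. To first order in $d$, the entry $B_{aa}$ changes by

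$$
2\sum_{b\ne a}\frac{d_a-d_b}{c_a-c_b}\,\frac{|B_{ab}|^2}{\lambda_a-\lambda_b}. \tag{4}
$$

**Definition 6 (Matched matrices).** Let $(A,B)$ and $(A',B')$ be as above, with labeled eigenbases. They are *matched* if, in their critical bases, $A_{aa}=A'_{aa}$ and $B_{aa}=B'_{aa}$ for all $a$ and all $(c,d)$ near $(c^0,0)$.

Here $c^0$ is any vector with distinct entries. By rationality, its choice does not matter. Taking $d=0$ shows that $\lambda_a=\lambda_a'$.

**Lemma 7.** Suppose that $(A,B)$ and $(A',B')$ are matched.

1. For small $\theta$, $(A+\theta B,B)$ and $(A'+\theta B',B')$ are matched.
2. The compressions to any set $W$ of corresponding eigenvectors of $A$ and $A'$ are matched.
3. In the eigenbases, $B$ and $B'$ have the same principal minors.

*Proof.* For the first claim, replace $(c,d)$ by $(c,d+\theta c)$.

For the second, use the parameters $(\epsilon c_a,\epsilon d_a)$ for $a\in W$ and $(c_a,0)$ for $a\notin W$, with all $c_a$ distinct and nonzero. Divide the equations (3) with $a,b\in W$ by $\epsilon$. The resulting system is analytic in $(\epsilon,d)$, and the eigenbasis is a nondegenerate solution at $(0,0)$. So there is an analytic solution on a product neighborhood of $(0,0)$.

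For each small $\epsilon\neq0$, the diagonal entries agree for $d$ near zero, and hence throughout that neighborhood. They therefore agree at $\epsilon=0$. There the system says that the $u_a$ with $a\notin W$ are eigenvectors of $A$, and that the others form the critical basis of the compression.

Finally, the first two claims show that the compressions of $A+\theta B$ and $A'+\theta B'$ to $W$ have the same spectrum for small $\theta$. The coefficients of $\theta^{|W|}$ in their determinants give the third claim. ∎

Principal minors alone do not determine a matrix up to diagonal similarity and transposition [12]. The next proof removes the remaining ambiguity by differentiating in $\theta$.

**Proposition 8.** If $(A,B)$ is irreducible and is matched with $(A',B')$, then the two are related by a unitary or antiunitary conjugation.

*Proof.* Work in the eigenbases. Let $G$ be the graph with an edge $ab$ whenever $a\ne b$ and $B_{ab}\ne0$. Irreducibility means that $G$ is connected. For a walk $C$, let $B(C)$ be the product of the entries along it, and call $C$ *real* if $B(C)$ is real.

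By Lemma 7, $B_{aa}=B'_{aa}$ and $|B_{ab}|=|B'_{ab}|$. Expanding the principal minors into cycles gives, by induction on the size of the minor,

$$
\sum_C\operatorname{Re}B(C)=\sum_C\operatorname{Re}B'(C), \tag{5}
$$

where $C$ ranges over the cycles with any prescribed vertex set.

We must show that either $B'(C)=B(C)$ for all closed walks or $B'(C)=\overline{B(C)}$ for all closed walks. This is clear if $G$ is a path. We use induction on $n$. By Lemma 7, the assertion then holds on every proper connected induced subgraph.

*Step 1: Reduction to a graph without cut vertices.* Follow the eigenbases of $A+\theta B$ and $A'+\theta B'$ analytically in $\theta$. After a small shift of $\theta$, we may assume that $G$ is constant near $\theta=0$. First-order perturbation theory gives

$$
\dot B_{ab}=\sum_{v\ne a}\frac{B_{av}B_{vb}}{\lambda_a-\lambda_v}+\sum_{v\ne b}\frac{B_{av}B_{vb}}{\lambda_b-\lambda_v}+i(\phi_a-\phi_b)B_{ab}, \tag{6}
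$$

where the real numbers $\phi_a$ depend on the choice of phases.

Suppose that $v$ has neighbors $a,b$ in different components of $G-v$. Then $B_{ab}$ vanishes identically, and (6) gives $\lambda_a+\lambda_b=2\lambda_v$. Since the eigenvalues are distinct, $v$ has no third neighbor. Each of $a,b$ is then a leaf or again a cut vertex, so $G$ is a path. We may thus assume that $n\ge3$ and that $G$ has no cut vertex.

*Step 2: Removing the largest eigenvalue.* Let $\lambda_m$ be the largest eigenvalue, and put $R_a=(\lambda_m-\lambda_a)^{-1}>0$ for $a\neq m$. Choose the phases so that both $B$ and $B'$ are positive along a spanning tree of $G-m$. By induction, for each small $\theta$ we have $B'=B$ or $B'=\overline B$ on $G-m$. By analyticity, one alternative holds for all small $\theta$. Conjugating $(A',B')$ if necessary, assume that it is the first.

Subtracting the two versions of (6) gives real numbers $k_a$ such that

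$$
(R_a+R_b)(B_{am}B_{mb}-B'_{am}B'_{mb})=i(k_a-k_b)B_{ab}\qquad(a,b\ne m). \tag{7}
$$

Let $N$ be the set of neighbors of $m$. For $a\in N$, write $B'_{am}=\zeta_aB_{am}$, where $|\zeta_a|=1$. If $\zeta$ is constant, we are done.

Otherwise, call $\{a,b\}\subset N$ *crossing* if $\zeta_a\ne\zeta_b$. By (7), the crossing pairs are exactly the edges of $G-m$ with $k_a\neq k_b$. For the triangle $C$ formed by $m$ and a crossing pair, $B'(C)\neq B(C)$. Hence (5) forces $B'(C)=\overline{B(C)}$.

Delete the crossing edges from $G-m$, and let $H$ be a component of what remains. Then $H$ meets $N$. Since $k$ is constant on $H$, the function $\zeta$ is constant on $H\cap N$. Thus $B'(C)=B(C)$ for closed walks in $H\cup\{m\}$.

Suppose that all these closed walks are real, for every $H$. Rerouting each crossing edge through $m$ expresses the phase of any closed walk of $G$ through such walks and crossing triangles. So $B'(C)=\overline{B(C)}$ throughout $G$, and we are done.

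*Step 3: The remaining case is impossible.* Suppose that $H\cup\{m\}$ contains a nonreal closed walk. Choose $b\in N$ such that $\zeta_b$ differs from the value of $\zeta$ on $H\cap N$. The neighbors of $b$ in $H$ are exactly the elements of $H\cap N$. We use the following observation.

($*$) If $W\subset H$, the graph $W\cup\{m\}$ is connected, and $W\cup\{m,b\}\ne G$, then every closed walk in $W\cup\{m\}$ is real.

Indeed, for nonempty $W$ the graph $W\cup\{m,b\}$ is connected and contains a crossing triangle. By induction, $B'(C)=\overline{B(C)}$ on it, while $B'(C)=B(C)$ on $W\cup\{m\}$.

It follows that $G=H\cup\{m,b\}$. The vertex $m$ does not disconnect $H\cup\{m\}$. Any other cut vertex of $H\cup\{m\}$ would be a cut vertex of $G$, because $b$ and $m$ have the same neighbors in $H$. So $H\cup\{m\}$ is 2-connected. By Menger's theorem, each of its cycles that avoids $m$ is the difference of two cycles through $m$. Hence some cycle through $m$ is nonreal.

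By ($*$), this cycle consists of $m$ and a path $\pi$ through all of $H$, with ends $a$ and $a'$. A chord other than $aa'$ would split it into two cycles that are real by ($*$). Thus $H\cap N=\{a,a'\}$, and $\pi$ is the only path from $a$ to $a'$ that visits all of $H$.

Adjust the phases so that $B_{am},B_{a'm}>0$ and $\zeta_a=\zeta_{a'}=1$. Then $\operatorname{Im}B(\pi)\ne0$, and $B'$ differs from $B$ only on the edge $bm$. For $x\in\{a,a'\}$, equation (7) gives

$$
B_{xb}(B_{bm}-B'_{bm})=i\eta\,(R_x+R_b)B_{xm},\qquad \eta=\frac{|B_{bm}|^2|1-\zeta_b|^2}{k_b-k_a}\neq0 .
$$

Up to orientation, exactly two Hamiltonian cycles of $G$ use the edge $bm$, namely $m\,\pi\,b\,m$ and $m\,\pi^{-1}\,b\,m$. Their total contribution to the difference of the two sides of (5) is

$$
\eta\,B_{am}B_{a'm}(R_a-R_{a'})\operatorname{Im}B(\pi)\ne0 .
$$

This contradicts (5). ∎

### B. Linear independence of the types

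**Proposition 9.** Let $(X_j,Y_j)$ be finitely many irreducible nondegenerate pairs of distinct types. Then the functions $g\mapsto S_g(X_j\|Y_j)$ are linearly independent on the cone generated by the powers $y^x$ with $0<x<1$.

*Proof.* Suppose that $\sum_j\nu_jS_g(X_j\|Y_j)=0$ on this cone. After discarding terms, assume that every $\nu_j$ is nonzero. We refer to the pairs as *blocks*.

The discriminant of $A_\beta$ is analytic in $\beta$. So we can fix $\beta\in(0,1)$ such that $A_\beta$ has simple spectrum in every block. In each block put $A=A_\beta$ and $B=A_{2\beta}$. Since

$$
X=AB^{-1}A,\qquad Y^{-\beta}=X^{-1/2}AX^{-1/2}, \tag{8}
$$

the matrices $(A,B)$ are irreducible and determine $(X,Y)$.

*Step 1: The optimizers.* Let $a$ label the eigenvectors of $A$ in all blocks. Whenever $a$ and $s$ occur together, $s$ is an eigenvalue of $Y$ in the block of $a$. Let $M$ be the number of such pairs $(a,s)$.

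Let $\mathcal P$ be the span of $2M$ distinct powers $y^x$ with $0<x<1$, one of which is $y^\beta$. By Descartes' rule of signs, elements of $\mathcal P$ take arbitrary values and first derivatives at any $M$ distinct positive points.

For $g_0(y)=y^\beta/\beta$, the function $F_{g_0}(\tau)-\operatorname{Tr}\tau$ has the critical point $\tau=A^{1/(1-\beta)}$. Its Hessian is negative definite, by the integral representation of $y^\beta$. For $g$ in a small ball around $g_0$ in $\mathcal P$, the critical point continues analytically, with negative definite Hessian and simple spectrum in each block:

$$
\tau(g)=\sum_at_a|u_a\rangle\langle u_a| .
$$

When $g$ has positive coefficients, concavity shows that the critical value in block $j$ is $S_g(X_j\|Y_j)$. Hence the critical values satisfy the assumed linear relation on the whole ball.

Define the nonzero positive measures

$$
\mu_a=\sum_s\langle u_a|X_s|u_a\rangle\,\delta_{t_a/s},
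$$

and write $\mu(h)=\int h\,d\mu$. The derivative of the critical value of block $j$ in the direction $h\in\mathcal P$ is $\sum_{a\in j}\mu_a(h)$. By interpolation,

$$
\sum_j\nu_j\sum_{a\in j}\mu_a=0. \tag{9}
$$

Write $a\sim b$ if $t_a/t_b$ is constant on the ball, and denote the class of $a$ by $[a]$. Call $g$ *generic* if $t_a/s\ne t_b/s'$ for all $s,s'$ whenever $a\not\sim b$. The generic $g$ form a dense open set. At such a $g$, equation (9) shows that **every class meets at least two blocks**.

*Step 2: Indices in one class have proportional measures.* Fix a generic $g$. Vary it in a direction $h\in\mathcal P$ that vanishes at all the points $t_a/s$. The function $k(y)=yh'(y)$ can be prescribed arbitrarily at these points. By the divided-difference formula for derivatives of matrix functions [10], the gradient of $F_h$ at $\tau(g)$ is

$$
Z=\sum_at_a^{-1}\mu_a(k)\,|u_a\rangle\langle u_a| .
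$$

If $\mathcal H$ is the Hessian, then $\dot\tau=-\mathcal H^{-1}Z$. So $\operatorname{Tr}\{Z\dot\tau\}>0$ unless $Z=0$. Also, $\dot t_a/t_a$ depends only on the class of $a$; call it $\ell_{[a]}$. We obtain

$$
\sum_a\ell_{[a]}\,\mu_a(k)=0\quad\Longrightarrow\quad\mu_a(k)=0\ \text{ for all }a. \tag{10}
$$

Take $k$ to be supported on the points of one class and annihilated by the sum of the measures of that class. Then (10) shows that each measure of the class annihilates $k$. Hence each is proportional to the sum. Stationarity in $t_a$ reads $\int yg'(y)\,d\mu_a=t_a$, and therefore

$$
\mu_a/t_a=\mu_b/t_b\qquad\text{whenever }a\sim b. \tag{11}
$$

Next take $k$ to be constant on the points of each class. By (10), the linear map from these constants to the vector $\ell$ is injective. It is thus also surjective.

*Step 3: Passing to critical bases.* Put $z_{as}=g(t_a/s)$. The vector $z$ lies in the linear space $\mathcal Z$ defined by the equations

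$$
z_{as}=z_{bs'}\qquad\text{whenever }a\sim b\text{ and }t_a/s=t_b/s' .
$$

This space does not depend on $g$.

At a generic $g$, the map $g\mapsto z$ is a submersion into $\mathcal Z$. To see this, note that

$$
\dot z_{as}=h(y)+yg'(y)\,\ell_{[a]},\qquad y=t_a/s .
$$

The values of $h$ can be prescribed to be any element of $\mathcal Z$. By the surjectivity just proved, we can then arrange $\ell=0$ without changing those values.

In each block, $\{u_a\}$ is a critical point of $\sum_{a,s}z_{as}\langle u_a|X_s|u_a\rangle$. At $z^0=z(g_0)$, this function is $\sum_a(t_a^\beta/\beta)\langle u_a|A|u_a\rangle$, for which the eigenbasis of $A$ is a nondegenerate critical point. After shrinking the ball, the basis is therefore an analytic function $u_a(z)$ of $z$ near $z^0$.

From now on, $t_a$ denotes the value at $g_0$; the ratios within a class are unchanged. Integrating $y^x$ against (11) shows that

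$$
t_a^{x-1}\langle u_a(z)|A_x|u_a(z)\rangle\ \text{ depends only on }[a],\qquad x\in\{\beta,2\beta\}. \tag{12}
$$

This holds on an open subset of $\mathcal Z$. By analyticity, it holds for all $z\in\mathcal Z$ near $z^0$.

In particular, we may take $z_{as}=c_as^{-\beta}+d_as^{-2\beta}$ with

$$
c_a=p_{[a]}t_a^\beta,\qquad d_a=q_{[a]}t_a^{2\beta}, \tag{13}
$$

for arbitrary $p_{[a]}$ near $1/\beta$ and $q_{[a]}$ near zero. For this choice, $u_a(z)$ is the critical basis of $(A,B)$ from Section III-A.

*Step 4: Comparing blocks.* For distinct $a,b$ in the same block, use the eigenbasis of $A$ to define

$$
x_{ab}=(t_b/t_a)^\beta,\qquad \omega_{ab}=\frac{t_a^{3\beta-1}|B_{ab}|^2}{\lambda_a-\lambda_b}.
$$

Call $a$ and $b$ neighbors if $B_{ab}\ne0$. By (4) and (12), the rational function

$$
\sum_{b\ne a}\omega_{ab}\,\frac{q_{[a]}-q_{[b]}x_{ab}^2}{p_{[a]}-p_{[b]}x_{ab}} \tag{14}
$$

of $(p,q)$ depends only on $[a]$. The sum runs over the block of $a$.

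Send $p_{[b]}\to\infty$ for all classes other than $[a]$. We find that $\sum_{b\sim a,\,b\neq a}\omega_{ab}(1+x_{ab})$ depends only on $[a]$. Among the members of the class in a given block, this sum is nonnegative at the largest $\lambda_a$ and nonpositive at the smallest. So it is zero. If two members were neighbors, the sum would be positive at the member with the largest $\lambda_a$ among those that have such a neighbor. Thus neighbors always lie in different classes.

For a class other than $[a]$, the coefficient of its variable $q_{[b]}$ in (14) has a pole at $p_{[a]}/p_{[b]}=x_{ab}$ for each neighbor $b$ of $a$ in that class. These poles are distinct, and there are no others.

Now suppose that $a\sim a'$ and $t_{a'}=\kappa t_a$. Comparing poles shows that every neighbor $b$ of $a$ has a partner $b'\sim b$ that is a neighbor of $a'$ and satisfies $t_{b'}=\kappa t_b$. By connectedness, every index in the block of $a$ has such a partner in the block of $a'$.

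If the two blocks coincide, then multiplication by $\kappa$ maps a finite set of positive numbers into itself. This forces $\kappa=1$ and $a=a'$. So **every class meets each block at most once**.

By Step 1, there are indices $a\sim a'$ in different blocks. The partner map is a bijection between these blocks. Divide both operators of the second block by $\kappa$, which multiplies its $A_x$ by $\kappa^{x-1}$. Since the indices of the first block lie in distinct classes, (13) allows all $(c,d)$ in a full neighborhood of $(c^0,0)$, where $c_a^0=t_a^\beta/\beta$. Equation (12) now says that the two blocks are matched. By Proposition 8 and (8), they have the same type, a contradiction. ∎

### C. Proof of Theorem 5

Represent each type by a pair $(X_j,Y_j)$ with $\operatorname{Tr}X_j=1$. If $w_j$ are the weights of $(\rho,\sigma)$, then Proposition 2 gives

$$
S_g(\rho\|\sigma)=\sum_jw_jS_g(X_j\|Y_j).
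$$

Hence (a) implies (b), by Propositions 2 and 9.

Assume (b), and denote the second pair by $(\rho',\sigma')$. Measure which irreducible summand of $(\rho,\sigma)$ the system occupies. Choose a summand of $(\rho',\sigma')$ of the same type, with probability proportional to the trace of $\rho'$ on it. Move the system there by the unitary or antiunitary conjugation that relates the two summands. This defines a positive trace-preserving map, and it takes $(\rho,\sigma)$ to $(\rho',\sigma')$ because the weights agree. The reverse map is constructed in the same way, which proves (c).

Finally, (c) implies (a) by Lemma 3. ∎

## IV. Inequivalent pairs with equal optimized $f$-divergences

I now show that Theorem 5 fails without nondegeneracy. The example uses a spin factor [13]. Five linearly independent traceless elements of this algebra have an orientation. A trace of a product of operators detects that orientation, but the optimization in Definition 1 does not.

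With $\mathsf X,\mathsf Y,\mathsf Z$ the Pauli matrices, let

$$
(\gamma_1,\dots,\gamma_5)=(\mathsf X\otimes I,\ \mathsf Z\otimes I,\ \mathsf Y\otimes\mathsf X,\ \mathsf Y\otimes\mathsf Y,\ \mathsf Y\otimes\mathsf Z).
$$

These Hermitian unitaries anticommute, and $\gamma_1\cdots\gamma_5=I$. The space

$$
J=\{aI+v\cdot\gamma:\ a\in\mathbb R,\ v\in\mathbb R^5\}
$$

consists of exactly those Hermitian matrices that commute with the antiunitary $\mathcal T$ given by complex conjugation followed by $I\otimes\mathsf Y$.

Define $\Theta(aI+v\cdot\gamma)=aI-v\cdot\gamma$. This map preserves spectra, including multiplicities, and it preserves anticommutators. Consequently, $\Theta$ commutes with inversion and with the operation $(Z,Z')\mapsto ZZ'Z$, under both of which $J$ is closed.

Let $n_1,\dots,n_6\in\mathbb R^5$ be unit vectors forming a regular simplex. The operators $M_k^\pm=(I\pm n_k\cdot\gamma)/6$ have rank two, and they sum to $I$ for either sign. Let $\mathcal H_\pm=\bigoplus_k\operatorname{ran}M_k^\pm$, a space of dimension twelve, and let $\Pi_k$ project onto its $k$th summand. Define an isometry $V_\pm:\mathbb C^4\to\mathcal H_\pm$ by $V_\pm\psi=\bigoplus_k(M_k^\pm)^{1/2}\psi$. With $r_k=k/42$, set

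$$
\rho_\pm=\sum_{k=1}^6r_k\Pi_k,\qquad \sigma_\pm=\frac{I+V_\pm V_\pm^\dagger}{16}. \tag{15}
$$

These are invertible states, and every eigenvalue of $\rho_\pm$ has multiplicity two.

**Theorem 10 (Failure at multiplicity two).** The pairs in (15) satisfy $\widetilde Q_f(\rho_+\|\sigma_+)=\widetilde Q_f(\rho_-\|\sigma_-)$ for every operator anti-monotone $f$. They are not positively interconvertible.

The key step is a property of block Loewner matrices. Its proof is a matrix version of the classical reduction step in Nevanlinna–Pick interpolation (see, e.g., [14]). For a block matrix $\mathbb L$, let $\Sigma[\mathbb L]$ denote the sum of all its blocks.

**Lemma 11.** Let $c_1,\dots,c_n$ be distinct real numbers, and let $D_a,N_a\in J$. Define $\mathbb L=\mathbb L(D,N)$ by

$$
\mathbb L_{aa}=N_a,\qquad \mathbb L_{ab}=\frac{D_a-D_b}{c_a-c_b}\quad(a\ne b),
$$

and let $\mathbb L'=\mathbb L(\Theta D,\Theta N)$. If both are invertible, then $\Sigma[\mathbb L^{-1}]\in J$ and $\Sigma[\mathbb L'^{-1}]=\Theta\,\Sigma[\mathbb L^{-1}]$.

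*Proof.* We use induction on $n$, the case $n=1$ being clear. By translation, assume $c_n=0$ and $D_n=0$. By continuity, we may assume that all the inverses below exist. Put $E=N_n^{-1}$. For $a<n$, define

$$
\tilde D_a=\big(D_a^{-1}-E/c_a\big)^{-1},\qquad
\tilde N_a=\tilde D_a\big(D_a^{-1}N_aD_a^{-1}-E/c_a^2\big)\tilde D_a .
$$

Eliminating the last block row and column gives

$$
\Sigma[\mathbb L^{-1}]=E+\sum_{a,b<n}O_a^\dagger(\mathbb S^{-1})_{ab}O_b,
$$

where

$$
\mathbb S_{ab}=\mathbb L_{ab}-\frac{D_aED_b}{c_ac_b},\qquad O_a=I-\frac{D_aE}{c_a}=D_a\tilde D_a^{-1}.
$$

For $a\ne b$,

$$
O_a^{-1}\mathbb S_{ab}(O_b^\dagger)^{-1}
=\tilde D_a\Big(\frac{D_b^{-1}-D_a^{-1}}{c_a-c_b}-\frac{E}{c_ac_b}\Big)\tilde D_b
=\frac{\tilde D_a-\tilde D_b}{c_a-c_b}.
$$

For $a=b$, the left side equals $\tilde N_a$. Therefore

$$
\Sigma[\mathbb L(D,N)^{-1}]=E+\Sigma[\mathbb L(\tilde D,\tilde N)^{-1}].
$$

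The operations that produce $E$, $\tilde D_a$, and $\tilde N_a$ preserve $J$ and commute with $\Theta$. This completes the induction. ∎

*Proof of Theorem 10.* We first prove the equality. Assume that $g$ is not constant, since otherwise there is nothing to prove. Put $\Xi_\pm=V_\pm^\dagger\rho_\pm^{1/2}$, $c(t)=g(16t)$, and $d(t)=g(8t)-g(16t)$. Then (1) becomes

$$
F_g^\pm(\tau)=\operatorname{Tr}\{\rho_\pm c(\tau)\}+\operatorname{Tr}\{\Xi_\pm^\dagger\Xi_\pm d(\tau)\}. \tag{16}
$$

We drop the subscript $+$ for now.

For $\epsilon>0$, let $\tau=\sum_at_aE_a$, with distinct $t_a$, maximize $F_g^+(\tau)+\epsilon\log\det\tau$ over invertible states. The maximizer exists because $F_g^+$ is bounded above on states, and it is unique by strict concavity. Since $\det\tau\le1$, comparison with any fixed invertible state shows that $F_g^+(\tau)\to\widetilde Q_f(\rho_+\|\sigma_+)$ as $\epsilon\to0$.

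The antiunitary $\mathcal T$ acts on each summand of $\mathcal H_+$, and this action commutes with $\rho$ and is intertwined by $V$. By uniqueness, it commutes with $\tau$. Hence

$$
K_a:=\Xi E_a\Xi^\dagger\in J .
$$

At the maximizer, the gradient of (16) is a function of $\tau$. Write out its $(a,b)$ block and divide by the divided difference of $c$, which is positive. The result is

$$
\rho=\sum_aw_aE_a-\sum_{a,b}\ell_{ab}\,E_a\Xi^\dagger\Xi E_b, \tag{17}
$$

where the $w_a$ and $\ell_{aa}$ are real, and

$$
\ell_{ab}=\frac{d(t_a)-d(t_b)}{c(t_a)-c(t_b)}\qquad(a\ne b).
$$

Choose unitaries $U_a$ on $\mathbb C^4$ with $U_aK_aU_a^\dagger=\Theta K_a$. Put $\Xi'=\sum_aU_a\Xi E_a$, so that $\Xi'E_a\Xi'^\dagger=\Theta K_a$. Define the Hermitian operator $\rho'$ by the right side of (17), with $\Xi'$ in place of $\Xi$. We claim that $(\rho',\Xi')$ is unitarily equivalent to $(\rho_-,\Xi_-)$.

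For large real $\lambda$, let $\mathbb K$ be the block diagonal matrix with blocks $K_a/(\lambda-w_a)$. The resolvent identity, applied to (17), gives

$$
\Xi(\lambda-\rho)^{-1}\Xi^\dagger=\Sigma\big[(I+\mathbb K(\ell\otimes I))^{-1}\mathbb K\big]. \tag{18}
$$

The same formula holds for $(\rho',\Xi')$, with $\Theta K_a$ in place of $K_a$.

If the $K_a$ are invertible, the right side of (18) is $\Sigma[(\mathbb K^{-1}+\ell\otimes I)^{-1}]$. Lemma 11 applies to it with $c_a=c(t_a)$ and $D_a=d(t_a)I$. In general, replace $K_a$ by $K_a+\delta I$ and let $\delta\to0$. We conclude that

$$
\Xi'(\lambda-\rho')^{-1}\Xi'^\dagger=\Theta\big(\Xi(\lambda-\rho)^{-1}\Xi^\dagger\big)=\sum_k\frac{r_k}{\lambda-r_k}M_k^- .
$$

Thus each $r_k$ is an eigenvalue of $\rho'$, and its spectral projection $\Pi_k'$ satisfies $\Xi'\Pi'_k\Xi'^\dagger=r_kM_k^-$. Each $\Pi_k'$ has rank at least two, and the dimension is twelve. So they all have rank two and sum to $I$. The assignment $\Pi'_k\Xi'^\dagger\psi\mapsto\Pi_k\Xi_-^\dagger\psi$ therefore defines a unitary $U$ with $U\rho'U^\dagger=\rho_-$ and $\Xi'U^\dagger=\Xi_-$. This proves the claim.

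Since $\operatorname{Tr}\Theta K_a=\operatorname{Tr}K_a$, equation (17) gives $\operatorname{Tr}\{E_a\rho'\}=\operatorname{Tr}\{E_a\rho\}$. By (16),

$$
F_g^-(U\tau U^\dagger)=F_g^+(\tau).
$$

Letting $\epsilon\to0$ yields $\widetilde Q_f(\rho_-\|\sigma_-)\ge\widetilde Q_f(\rho_+\|\sigma_+)$. Exchanging the signs gives equality.

It remains to rule out interconversion. Let $y=-14/5$, and consider

$$
\operatorname{Tr}\{\rho\,\sigma^y\rho^2\sigma^y\rho^3\sigma^y\rho^4\sigma^y\rho^5\sigma^y\},
$$

whose exponents sum to one. Substitute $\sigma^y=16^{-y}\big(I+(2^y-1)VV^\dagger\big)$. Apart from a multiple of $\operatorname{Tr}\rho^{15}$, each resulting term is a multiple of the trace of a product of at most five matrices

$$
V_\pm^\dagger\rho_\pm^xV_\pm=a_xI\pm v_x\cdot\gamma,\qquad a_x=\tfrac16\sum_kr_k^x,\quad v_x=\tfrac16\sum_kr_k^xn_k .
$$

A product of one or three matrices $v\cdot\gamma$ is traceless. A product of five has trace four times the determinant of the vectors. The values for the two signs therefore differ by the real number

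$$
8\cdot16^{-5y}(2^y-1)^5\det(v_1,\dots,v_5).
$$

Up to a factor, the only linear relation among the $n_k$ is $\sum_kn_k=0$. A linear relation among $v_1,\dots,v_5$ would thus produce a nonzero polynomial of degree at most five that vanishes at all six $r_k$. Hence the determinant is nonzero, and Lemma 3 shows that the pairs are not positively interconvertible. ∎

## V. On the Petz and sandwiched divergences

Petz's $f$-divergence [2] is the value of (1) at $\tau=X$. It can be recovered from the optimized family by varying $f$ around the logarithm.

**Proposition 12.** Any two pairs of invertible states with the same optimized $f$-divergences have the same Petz $f$-divergences.

*Proof.* For $g=\log$, the function $F_g(\tau)-\operatorname{Tr}\tau$ has its maximum at $\tau=\rho$, with negative definite Hessian. For $0<x<1$, the implicit function theorem and concavity give

$$
\frac{d}{d\epsilon}\Big|_{\epsilon=0^+}S_{\log y+\epsilon y^x}(\rho\|\sigma)=\operatorname{Tr}\{\rho^{1+x}\sigma^{-x}\}.
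$$

These numbers determine the finitely supported spectral measure of $\rho^{-1}\otimes\sigma^T$ in the vector $|\varphi^\rho\rangle$. That measure determines every Petz $f$-divergence. ∎

The sandwiched Rényi relative entropies of orders $\alpha\ge1/2$ come from members of the optimized family [7]. So that family is at least as informative as the two older families together. The following example, based on the partial transposition of Hartfiel and Loewy [12], shows that it is strictly more informative. Let

$$
\sigma=\frac1{10}\operatorname{diag}(1,2,3,4),\qquad
\eta_\pm=\frac1{16}\begin{pmatrix}4&i&1&1\\-i&4&1&1\\1&1&4&\pm i\\1&1&\mp i&4\end{pmatrix}.
$$

The states $\eta_\pm$ are invertible, and they have the same principal minors. Indeed, every triangle has a purely imaginary product, and the products around the three four-cycles are $\mp1$, $\pm1$, and $1$, up to normalization.

It follows that $\sigma^x\eta_+\sigma^x$ and $\sigma^x\eta_-\sigma^x$ have the same spectrum for every $x$, so all sandwiched Rényi relative entropies agree. The diagonal entries of the resolvents of $\eta_\pm$ also agree, and hence so do all Petz $f$-divergences.

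On the other hand, both pairs $(\eta_\pm,\sigma)$ are irreducible and nondegenerate. A unitary or antiunitary that preserves $\sigma$ preserves the real number $\eta_{12}\eta_{23}\eta_{34}\eta_{41}$, whose sign differs for the two states. The pairs therefore have different types. By Theorem 5, they are not positively interconvertible, and some optimized $f$-divergence separates them. In particular, Conjecture D of [1], that the sandwiched Rényi relative entropies decide positive interconversion, is false.

The pairs in (15) also share all $\alpha$-$z$ Rényi divergences [15]. Write $\sigma_\pm^q=aI+bV_\pm V_\pm^\dagger$. The characteristic polynomial of $\rho_\pm^{p/2}\sigma_\pm^q\rho_\pm^{p/2}$ is then

$$
\det(\lambda-a\rho_\pm^p)\,\det\Big(I-b\sum_k\frac{r_k^p}{\lambda-ar_k^p}M_k^\pm\Big).
$$

It does not depend on the sign, because $\Theta$ preserves spectra. By Theorem 10 and Proposition 12, even the union of the optimized, Petz, and $\alpha$-$z$ families does not decide positive interconversion.

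## VI. Conclusion

The optimized quantum $f$-divergences determine a pair of invertible states, up to interconversion by positive trace-preserving maps, within the class of nondegenerate pairs. This includes all pairs in which either state has simple spectrum. The Petz and sandwiched families together do not have this property, so the optimization over the auxiliary state adds information that neither contains. Once eigenvalues of multiplicity two are allowed, the optimized family can miss the orientation of a spin factor, and the conclusion fails.

Theorem 5 requires both pairs to be nondegenerate. I have not characterized all coincidences that involve a degenerate pair, and I have not treated singular states.
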